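# Signed degrees are near-optimal summaries for monitoring network changes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A procedure that monitors a large network has to remember something about its normal state. Node degrees are cheap to store, but changes of opposite sign cancel in them. We determine what should be stored instead. Consider $p$ edge weights with an unknown baseline and Gaussian noise, and any class of changes that places no restriction on signs. We prove that every monitor with $m$ bits of memory, however nonlinear or adaptive, can be replaced by repeated tests that each use $O(m+\log p)$ signed sums of edges. Memory and delay grow only by logarithmic factors, which do not depend on the class. The proof also characterizes the classes that a given memory can detect. As an application, we find the optimal delay, up to logarithms, for a change on a $k\times d$ block of edges, for all $k$, $d$ and $m$. For weak changes of every such shape, a memory comparable to the number $N$ of nodes slows detection by a factor of at least $N^{1/6}$, up to logarithms.

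**Keywords:** Change point, network, memory, linear sketch, detection delay

## 1 Introduction

A network on $N$ nodes has of order $N^2$ edges, and following all of them is often impractical. Chen, Okhrin and Wang (2021) therefore proposed a degree-based monitor alongside an edge-based one. In their simulations, degrees do well when the affected edges move together, but can be slow when the edges move in different directions. Is this a defect of degrees, or the price of any compression? And if a monitor can keep only a small summary of the network, which summary is best?

Procedures for high-dimensional online change detection, such as those of Xie and Siegmund (2013) and Chen, Wang and Samworth (2022), keep statistics for every coordinate. Compressed procedures use linear sketches (Krishnamurthy et al., 2003; Cao et al., 2019) or adaptively chosen coordinates (Zhang and Mei, 2020), so the form of the summary is fixed in advance. Lower bounds against arbitrary summaries are known for particular problems. These include a single large coordinate (Price and Woodruff, 2012), correlations (Dagan and Shamir, 2018; Hadar et al., 2019), and planted structures tested against a known null (Garg et al., 2026; Pensia et al., 2026). They do not identify a best summary for a general class of changes.

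The closest structural results come from streaming theory. Li, Nguyen and Woodruff (2014) and Hosseini, Lovett and Yaroslavtsev (2019) convert algorithms into linear sketches, provided that they are correct on long adversarial sequences of updates. Without such a hypothesis the conversion can fail (Kallaugher and Price, 2020). A monitor faces only one change, so our question is nearer to the two-party question posed over $\mathbb F_2$ by Kannan et al. (2018). Cung, Girish and Telatar (2026) show that keeping a subset of coordinates is optimal for certain correlation tests, but only among linear sketches.

This paper answers both questions for changes with unrestricted signs. Theorem 1 shows that signed sums of edges are optimal among *all* monitors, up to logarithmic factors, for *every* such class and every memory size. The class may describe sparse changes, stars, communities, paths or any other patterns, with unequal magnitudes. We know of no earlier result of this generality. Theorem 2 describes what a given memory can detect, and Theorem 3 gives explicit delays for node-initiated changes.

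The main new tool, Lemma 4, splits any $m$-bit summary of a random binary vector into pieces. Each piece behaves like a random sample of about $m$ coordinates. This is a fractional relative of the decomposition into dense sources of Göös et al. (2016), and its proof uses the weight doubling of Littlestone (1988). We also adapt the shared-randomness shift of Hadar et al. (2019) and a Fisher information bound in the style of Barnes, Han and Özgür (2020). Random signed sums go back to Alon, Matias and Szegedy (1999) and Charikar, Chen and Farach-Colton (2004). Our choice of their lengths follows the precision sampling of Andoni, Krauthgamer and Onak (2011).

Section 2 gives the model, the algorithm and the general theory. Section 3 treats node-initiated changes, Section 4 concludes, and Section 5 contains the proofs.

## 2 Online change detection via signed degrees

### 2.1 Networks and monitors

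List the $p\ge2$ edge weights at time $t$ in a vector
$$X_t=\mu+\theta\,\mathbf 1\{t>\tau\}+Z_t,\qquad Z_t\overset{\rm iid}{\sim}N_p(0,I).$$
The baseline $\mu\in\mathbb R^p$ is unknown, and the change $\theta$ belongs to a class $\Theta\subseteq\mathbb R^p$. We write $\mathbb P_{\mu,\theta,\tau}$ for this law and $\mathbb P_\mu$ for the law without a change.

We call $\Theta$ *sign-free* if $\varepsilon\circ\theta\in\Theta$ for all $\theta\in\Theta$ and $\varepsilon\in\{\pm1\}^p$, where $\circ$ is the entrywise product. Throughout, $L=\lceil\log_2p\rceil$ and $w(U)=\sum_{j\in U}w_j$. The letter $C$ denotes a universal constant whose value may vary.

An *$m$-bit monitor*, $m\geq1$, has states $S_t\in\{0,1\}^m$, a fixed initial state and a random seed independent of the data. Both $S_t$ and the decision to stop at time $t$ are arbitrary measurable functions of $t$, the seed, $S_{t-1}$ and $X_t$. Thus only what is carried from one time to the next counts as memory. The stopping time is $\hat\tau$.

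A monitor *weakly detects $\Theta$ with delay $n$* if, for a single $\tau$ that it may know,
$$\mathbb P_\mu(\hat\tau\le\tau+n)\le\tfrac13,\qquad \mathbb P_{\mu,\theta,\tau}(\hat\tau\le\tau+n)\ge\tfrac23\qquad(\mu\in\mathbb R^p,\ \theta\in\Theta).$$
Given a horizon $T$ and $\alpha\in(0,1/3]$, it *$(T,\alpha)$-detects $\Theta$ with delay $n$* if
$$\mathbb P_\mu(\hat\tau\le T)\le\alpha,\qquad \mathbb P_{\mu,\theta,\tau}(\hat\tau\le\tau+n)\ge1-\alpha$$
for all $\mu$, all $\theta\in\Theta$ and all $n\le\tau\le T-n$. We ask only the weak property of a competing monitor, and prove the strong one for ours.

### 2.2 Algorithm

A *signed degree* is a sum $\sum_jR_jX_{t,j}$ with $R_j\in\{-1,0,1\}$. An ordinary degree is the case in which $R$ indicates the edges at one node. For a matrix $R$ with such rows, $\bar R$ denotes $R$ with its nonzero rows scaled to unit length.

A *signed-degree test for $\Theta$ with $r$ rows and window $n_0$* is a random pair $(R,\phi)$. Here $R$ has at most $\min(r,8p)$ rows, and $\phi$ is a $[0,1]$-valued function that is $Cp^2$-Lipschitz in the supremum norm. For an independent $Y\sim N_p(\sqrt{n_0/2}\,\theta,I)$, we require
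$$\mathbb E\phi(\bar RY)\le0.1\ \text{ if }\theta=0,\qquad \mathbb E\phi(\bar RY)\ge0.9\ \text{ if }\theta\in\Theta.$$
The bounds $8p$ and $Cp^2$ serve only to control rounding.

**Algorithm 1: Signed-degree monitoring**

*Input:* a signed-degree test with window $n_0$, and $b=\lceil8\log(T/\alpha)\rceil$.

1. Divide time into epochs, each made of $b$ windows of length $n_0$.
2. For every epoch $e$ and every $i\le b$, draw a fresh pair $(R,\phi)$.
3. Let $Y$ be the sum of the observations in window $i$ of epoch $e+2$, minus their sum in window $i$ of epoch $e$, all divided by $\sqrt{2n_0}$. Accumulate only $\bar RY$.
4. Vote for a change with probability $\phi(\bar RY)$.
5. Stop at the end of epoch $e+2$ if more than half of these $b$ votes are for a change.

Lemma 7 gives the implementation in finitely many bits.

### 2.3 Theoretical guarantee

**Theorem 1.** *Let $\Theta$ be any sign-free class. Suppose that some $m$-bit monitor weakly detects $\Theta$ with delay $n$. Then $\Theta$ has a signed-degree test with $C(m+L)$ rows and window at most $CnL^2$. With this test, Algorithm 1 $(T,\alpha)$-detects $\Theta$ with delay at most*
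$$CnL^2\log(T/\alpha),$$
*using at most $C(m+L)\log(pn)\log(T/\alpha)$ bits.*

*If $C(m+NL)$ rows are allowed, each row can be supported on edges incident to a single node.*

A competing monitor may store spectral embeddings, subgraph counts or learned features, and may choose them adaptively. Theorem 1 shows that all such choices gain at most logarithmic factors.

It matters that the baseline is unknown. If $\mu$ were known, a change of size $C\sqrt L$ in one edge could be weakly detected in one step with no memory. By Theorem 3, the same task with unknown $\mu$ needs nearly $p$ bits.

### 2.4 What a given memory can detect

For $w\in[0,\infty)^p$ and a finite set $D\subseteq[0,1]^p$, define the energy
$$\mathcal E_w(D)=\min_\pi\ \mathbb E\exp\Big(\sum_jw_j\delta_j\delta_j'\Big),\qquad \mathcal E_w(\emptyset)=\infty.$$
The minimum is over probability measures $\pi$ on $D$, and $\delta,\delta'$ are independent draws from $\pi$. This is the quantity in the second moment method (Ingster and Suslina, 2003), for an experiment that samples edge $j$ at rate $w_j$.

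An *$(m,\nu)$-certificate* for $\Theta$ consists of

- a vector $u\in[0,\infty)^p$ with $\sum_ju_j\le m/L$, and
- a random pair $(w,D)$, taking finitely many values, with $w\in[0,1]^p$, $\sum_jw_j\le m$ and $\mathcal E_w(D)\ge e^{400}$.

We require that every $\theta\in\Theta$, with $x_j=\nu\theta_j^2$, satisfy at least one of the following:

(i) $\sum_ju_jx_j\mathbf 1\{x_j>1\}\ge5$;

(ii) with probability at least $0.99$, $D$ contains a $\delta$ with $\delta_j\le x_j\mathbf 1\{x_j\le1\}$ for all $j$.

In case (i), a large entry survives being added to other edges. In case (ii), many small entries are jointly visible in a sample of single edges. The next result says that there is no third mechanism.

**Theorem 2.** *Let $\Theta$ be sign-free and $m\ge1$.*

*(a) If an $m$-bit monitor weakly detects $\Theta$ with delay $n$, then $\Theta$ has a $(Cm,\nu)$-certificate for some $\nu\le CnL$.*

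*(b) If $\Theta$ has an $(m,\nu)$-certificate, then it has a signed-degree test with $C(m+L)$ rows and window $\lceil C\nu L\rceil$. With $C(m+NL)$ rows, each row can be supported at a single node.*

## 3 Node-initiated changes

### 3.1 The optimal delay

Consider a directed network with loops allowed, so that $p=N^2$. Let $\Theta(k,d,c)$ consist of the matrices with $|\theta_{ij}|=c\,\mathbf 1\{i\in I,j\in J\}$ for some sets with $|I|=k$ and $|J|=d$. This is a directed version, with arbitrary signs, of scenario (S4) of Chen, Okhrin and Wang (2021). Submatrix detection with a common sign and no memory constraint is studied by Butucea and Ingster (2013) and Knight and Chhor (2026).

By symmetry take $k\le d$. For $1\le m\le N^2$, let $\rho=mkd/N^2$, the expected number of changed edges among $m$ random ones. Define
$$\Gamma(m)=\begin{cases}\rho,&\rho\le1,\\[4pt] \max\Big\{k\wedge\sqrt\rho,\ \ \dfrac dN(d\wedge\rho),\ \ \dfrac{kd}{N^2}\rho\Big\}^{1/2},&\rho>1.\end{cases}$$

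**Theorem 3.** *If an $m$-bit monitor weakly detects $\Theta(k,d,c)$ with delay $n$, then*
$$n\ge\frac1{CL\,c^2\,\Gamma(m)}.$$
*Conversely, $\Theta(k,d,c)$ has a signed-degree test with $C(m+L)$ rows and window at most $\lceil CL^2/(c^2\Gamma(m))\rceil$.*

Two cases show that the value of memory depends on the shape of the change. Both are stated up to logarithms.

- **Whole nodes** ($d=N$, $k\le\sqrt N$). The delay decreases like $m^{-1}$ until $m=N/k$, and then like $m^{-1/2}$ until $m=N^2/k$. After that it stays at $c^{-2}N^{-1/2}$.
- **Square blocks** ($k=d\le N^{2/3}$). The delay decreases like $m^{-1}$ until $m=N^2/k^2$, and then only like $m^{-1/4}$.

### 3.2 Degree-based versus edge-based monitoring

Ordinary degrees can miss a change entirely. If $k$ and $d$ are even, a checkerboard of signs leaves every expected degree unchanged. Signed degrees remove this defect, but part of the cost of compression remains.

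To see this, put $G=\Gamma(N^2)=\max\{\sqrt k,\ d/\sqrt N,\ kd/N\}$. At $m=N$ we have $\rho=kd/N\le\min(G,\,G^3/\sqrt N)$. Hence
$$\Gamma(N)\le\max\big\{\rho^{1/3},\ (d\rho/N)^{1/2},\ \rho/\sqrt N\big\}\le N^{-1/6}\,\Gamma(N^2).$$
Thus, for small $c$ and every shape $(k,d)$, any monitor with memory of order $N$ is slower than edge-based monitoring by a factor of at least $N^{1/6}$, up to logarithms. The exponent is attained at $k=N^{1/3}$, $d=N^{2/3}$.

## 4 Conclusion

When signs are unrestricted, designing a network monitor with limited memory reduces, up to logarithms, to choosing signed sums of edges.

The result has three limitations. It is proved for independent Gaussian noise and an unrestricted baseline. It concerns memory, and for a general class the final test may be expensive to compute. Finally, it does not cover monitors that exploit known signs. Whether linear summaries remain near-optimal for such classes is open.

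## 5 Proof of theoretical results

We use the hypercontractive inequality of Bonami (1970). For $f$ on $\{\pm1\}^U$ with the uniform measure, Fourier coefficients $\hat f(S)$ and $\epsilon\in[0,1]$, it states that
$$\sum_{S\subseteq U}\epsilon^{|S|}\hat f(S)^2\le\|f\|_{1+\epsilon}^2.\tag{1}$$

### 5.1 From a monitor to a certificate

The proof of Theorem 2(a) rests on two lemmas.

**Lemma 4.** *Let $A\subseteq\{\pm1\}^p$ with $|A|\ge2^{p-m}$. There are a nonempty $B\subseteq A$ and $w\in[0,1]^p$ with $\sum_jw_j\le m+1$ such that, for $s,s'$ independent and uniform on $B$,*
$$\mathbb E\prod_j\Big(1+\frac{z_js_js_j'}{8L}\Big)\le4\exp\Big(\sum_jw_jz_j\Big)\qquad\text{for all }z\in[0,1]^p.$$

*Proof.* Start with $B=A$ and weights $v_j=1/p$. For $s$ uniform on the current $B$, let $f_U$ be the density of $s_U$ relative to the uniform law on $\{\pm1\}^U$. Call $(U,t)$ a *violation* if
$$t>2v(U)\quad\text{and}\quad\mathbb P\{f_U(s_U)\ge2^t\}>2^{-t/(4L)}.$$
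While a violation exists, replace $B$ by $\{s\in B:f_U(s_U)\ge2^t\}$, and double every $v_j$ with $j\in U$ and $v_j<1$.

Since $f_U\le2^{|U|}$, a violation has $2v(U)<t\le|U|$, so at least one weight is doubled. Each weight is doubled at most $L$ times and stays below $2$. The process therefore stops. Let $(U_i,t_i)$ be the violations used. From now on, $B$ is the final set and $s$ is uniform on it.

We first bound the total weight. With entropies in bits, put $\Delta_j=1-H(s_j\mid s_1,\dots,s_{j-1})\in[0,1]$. Then
$$\sum_j\Delta_j=p-\log_2|B|\le m+\frac1{4L}\sum_it_i.$$
After step $i$, the projection of the current set on $U_i$ has at most $2^{|U_i|-t_i}$ points, and this remains true for $B$. Because conditioning reduces entropy,
$$\sum_{j\in U_i}\Delta_j\ge|U_i|-H(s_{U_i})\ge t_i.$$
The coordinates of $U_i$ that were not doubled at step $i$ had $v_j\ge1\ge\Delta_j$ at that time. They contribute less than $t_i/2$ to this sum, so the doubled coordinates contribute at least $t_i/2$. Summing over $i$,
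$$\frac12\sum_it_i\le L\sum_j\Delta_j\le Lm+\frac14\sum_it_i.$$
Thus $\sum_it_i\le4Lm$. Step $i$ adds less than $t_i/2$ to the total weight, so finally $\sum_jv_j\le1+2Lm$. Put $w=v/(2L)$, which satisfies the stated bounds.

Let $\epsilon=1/(8L)$. As no violation remains, $\mathbb P\{f_U(s_U)^\epsilon\ge y\}\le y^{-2}$ for every $y>2^{2\epsilon v(U)}$. Hence
$$\|f_U\|_{1+\epsilon}^{1+\epsilon}=\mathbb Ef_U(s_U)^\epsilon\le2^{2\epsilon v(U)}+1\le2^{1+2\epsilon v(U)},$$
and so $\|f_U\|_{1+\epsilon}^2\le4\cdot2^{w(U)}$.

Now let $U$ contain each $j$ independently with probability $z_j$. Expanding the product and applying (1) gives
$$\mathbb E\prod_j(1+\epsilon z_js_js'_j)=\mathbb E_U\sum_{S\subseteq U}\epsilon^{|S|}\hat f_U(S)^2\le4\prod_j\{1+z_j(2^{w_j}-1)\}.$$
The result follows because $2^y-1\le y$ on $[0,1]$. □

The next lemma represents a small change with random signs as a correlation between two vectors whose marginal laws are fixed.

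**Lemma 5.** *For $\eta\in(0,1)$ there is $K=K(\eta)\ge1$ such that the following holds with $h=(6KL)^{-1/2}$. There are a coupling of a uniform $s\in\{\pm1\}^p$ with $g\sim N_p(0,I)$, and odd functions $\psi_a:\mathbb R\to[-1,1]$ for $a\in[0,h]$, with $\psi_0=0$, such that:*

*(a) for $Z\sim N(0,1)$, we have $0\le\mathbb E\psi_a(Z)\psi_{a'}(Z)\le a^2a'^2/(8Lh^4)$;*

*(b) if $a\in[0,h]^p$ and, given $(s,g)$, the vector $y$ has density $\prod_j\{1+s_j\psi_{a_j}(y_j)\}$ relative to $N_p(0,I)$, then $(g+y)/\sqrt2$ is within total variation distance $\eta$ of $\varepsilon\circ a+Z$. Here $\varepsilon$ is uniform on $\{\pm1\}^p$ and independent of $Z\sim N_p(0,I)$.*

*Proof.* We take the coordinates independent and describe one of them. Put $t_*=\sqrt{KL}$ and
$$\chi_a(y)=\int_0^{\sqrt2a}\sinh(ty)e^{-t^2/2}\,dt,\qquad\psi_a(y)=t_*\chi_a(y)\mathbf 1\{|y|\le t_*\}.$$
Couple $s$ and $g$ so that $\mathbb E(s\mid g)=g\mathbf 1\{|g|\le t_*\}/t_*$.

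For $|y|\le t_*$, we have $|\chi_a(y)|\le a^2|y|\cosh(\sqrt2ht_*)\le2a^2|y|$, and $\chi_a(y)y\geq0$. Hence $|\psi_a|\le1/3$ and $0\le\mathbb E\psi_a\psi_{a'}\le4KLa^2a'^2$. This implies (a).

For independent standard normal variables $Z,Z'$ and real $\lambda$, direct integration gives
$$\mathbb E\big[\{1+Z\chi_a(Z')\}e^{\lambda(Z+Z')/\sqrt2}\big]=e^{\lambda^2/2}\Big\{1+\frac\lambda{\sqrt2}\int_0^{\sqrt2a}\sinh\frac{t\lambda}{\sqrt2}\,dt\Big\}=e^{\lambda^2/2}\cosh(a\lambda).$$
Thus, under the signed density $1+g\chi_a(y)$ relative to $N_2(0,I)$, the variable $(g+y)/\sqrt2$ has exactly the law of $\varepsilon a+Z$.

The actual density of $(g,y)$ is $1+g\chi_a(y)\mathbf 1\{|g|\vee|y|\le t_*\}$. Since $\mathbb E\chi_a(Z')^2\le C$, the Cauchy–Schwarz inequality bounds the $L^1$ distance between these two densities by $Ce^{-KL/4}$. Over $p\le2^L$ coordinates, the total error is at most $\eta$ when $K$ is large. □

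*Proof of Theorem 2(a).* Fix $\eta$ by $16\sqrt\eta=e^{-400}$, and take $h$ from Lemma 5.

**Step 1: reduction to one message.** Choose an odd constant $q$ such that the majority of $q$ independent decisions, each wrong with probability at most $1/3$, is wrong with probability at most $\eta$. Run $q$ independent copies of the monitor on independent streams. Put $v=\sqrt{qn}\,\mu$ and $a=\sqrt{qn}\,\theta$.

Let $\omega$ collect the seeds and all noise up to time $\tau$. Let $M(v,\omega)$ record the state of each copy at time $\tau$ and whether it has stopped. This takes $m_1=q(m+1)$ bits.

The $qn$ observations at times $\tau+1,\dots,\tau+n$ can be generated from their scaled mean $v+a+Z$, where $Z\sim N_p(0,I)$, by adding independent residuals. The majority vote therefore gives a $[0,1]$-valued function $\Phi$ such that, for every $v$,
$$\mathbb E\,\Phi\big(\omega,M(v,\omega),v+a+Z\big)\ \begin{cases}\le\eta,&a=0,\\ \ge1-\eta,&a\in\sqrt{qn}\,\Theta.\end{cases}\tag{2}$$
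Set $\nu=qn/h^2\le CnL$, so that $x_j=a_j^2/h^2$.

**Step 2: large entries.** Let $W\sim N_p(0,\sigma^2I)$ be independent of everything else, with $\sigma^2=p/\eta^2$. Let $\beta(a)$ be the expectation in (2) with $v=W$. Writing $M=M(W,\omega)$, put
$$G=\mathbb E(Z\mid\omega,M,W+Z).$$
Differentiating the Gaussian density shows that the derivative of $\beta$ in a direction $e$ is $\mathbb E[\Phi\,\langle e,Z\rangle]=\mathbb E[\Phi\,\langle e,G\rangle]$. Hence, for all $a,e\in\mathbb R^p$,
$$|\beta(a+e)-\beta(a)|\le(\mathbb E\langle e,G\rangle^2)^{1/2}\le\|e\|_2.\tag{3}$$
A law with mean $e$ has relative entropy at least $\|e\|_2^2/2$ from $N_p(0,I)$. In terms of mutual information, this gives
$$\mathbb E\|G\|_2^2\le2I(Z;\omega,M,W+Z)\le p\log(1+\sigma^{-2})+2m_1\le1+2m_1.$$
Define $u_j=5h^2\eta^{-2}\,\mathbb EG_j^2$. Then $\sum_ju_j\le Cm/L$.

Fix $\theta\in\Theta$ for which (i) fails, so that $\sum_ja_j^2\mathbf 1\{|a_j|>h\}\mathbb EG_j^2<\eta^2$. Let $\mathcal A$ be the finite set of vectors in $[0,h]^p$ whose entries are multiples of $\eta/\sqrt p$. Define $a^\circ\in\mathcal A$ by setting $a_j^\circ=0$ when $|a_j|>h$, and rounding $|a_j|$ down otherwise.

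As $\Theta$ is sign-free, $\beta(\varepsilon\circ|a|)\ge1-\eta$ for every $\varepsilon$. Apply (3) once to remove the large entries and once to round the others. Averaging over uniform signs cancels the cross terms in $\mathbb E\langle e,G\rangle^2$, and we obtain
$$\mathbb E_\varepsilon\,\beta(\varepsilon\circ a^\circ)\ge1-3\eta.\tag{4}$$

**Step 3: small entries.** For $a\in\mathcal A$, let $\mathbb E_a$ denote expectation when $(s,g,y)$ is generated as in Lemma 5, independently of $(\omega,W)$. Consider
$$\Psi=\Phi\big(\omega,\ M(W-g/\sqrt2,\omega),\ W+y/\sqrt2\big).$$
This is the test in (2) with baseline $W-g/\sqrt2$ and increment $(g+y)/\sqrt2$. Replacing that baseline by $W$, while keeping the increment, changes their joint law by at most $\mathbb E\|g\|_2/\sigma\le\eta$ in total variation. Therefore (2), (4) and Lemma 5(b) give
$$\mathbb E_0\Psi\le2\eta,\qquad\mathbb E_{a^\circ}\Psi\ge1-5\eta.\tag{5}$$

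Write $g$ as a function of $s$ and an independent variable $\zeta$. Then $\Omega=(\omega,W,\zeta)$ is independent of $(s,y)$ for every $a$. Given $\Omega$, the message in $\Psi$ is a function of $s$, so it divides the cube into at most $2^{m_1}$ sets.

Put $m_2=m_1+\log_2(1/\eta)$. From each of these sets, repeatedly remove a piece $B$ supplied by Lemma 4, until fewer than $2^{p-m_2}$ points remain. We fix one output of the lemma for each subset of the cube, so that this construction is measurable. The remainders together have probability at most $\eta$.

Let $\Xi$ consist of $\Omega$ and the piece or remainder containing $s$. The law of $\Xi$ does not depend on $a$. Given $\Xi$, the statistic $\Psi$ is a function of $y$ alone.

Call $\Xi$ *good* if $s$ lies in a piece and $\mathbb E_0(\Psi\mid\Xi)\le\sqrt\eta$. By (5), this has probability at least $1-\eta-2\sqrt\eta$. For good $\Xi$, let $w$ be the weights of its piece and set
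$$D=\big\{(a_j^2/h^2)_{j\le p}:\ a\in\mathcal A,\ \mathbb E_a(\Psi\mid\Xi)\ge\tfrac12\big\}.$$
Otherwise put $w=0$ and $D=\emptyset$. The pair $(w,D)$ takes finitely many values, and $\sum_jw_j\le m_2+1\le Cm$.

By (5) and Markov's inequality, $D$ contains $((a_j^\circ)^2/h^2)_j$ with probability at least $1-11\eta-2\sqrt\eta\ge0.99$. This proves (ii).

It remains to bound the energy. Given a good $\Xi$ with piece $B$, the density of $y$ relative to $N_p(0,I)$ is
$$\ell_a(y)=|B|^{-1}\sum_{s\in B}\prod_j\{1+s_j\psi_{a_j}(y_j)\}.$$
Each $\psi_{a_j}$ has mean zero. Writing $\delta_j=a_j^2/h^2$, Lemmas 5(a) and 4 thus yield
$$\mathbb E_0(\ell_a\ell_{a'}\mid\Xi)\le4\exp\Big(\sum_jw_j\delta_j\delta'_j\Big).$$
For a probability measure $\pi$ on $D$, let $\ell_\pi$ be the corresponding mixture. By Cauchy–Schwarz,
$$\tfrac14\le\{\mathbb E_0(\Psi\ell_\pi\mid\Xi)\}^2\le4\sqrt\eta\ \mathbb E_{\pi\otimes\pi}\exp\Big(\sum_jw_j\delta_j\delta'_j\Big).$$
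Hence $\mathcal E_w(D)\ge1/(16\sqrt\eta)=e^{400}$. □

### 5.2 From a certificate to a monitor

We need a test whenever the energy is large. The following auxiliary converse to the second moment method is enough, and we do not optimize its constants. Its use of the posterior is in the spirit of Mossel et al. (2025). Poisson vectors below have independent coordinates.

**Lemma 6.** *Let $\lambda\in[0,\infty)^p$, and let $D\subseteq[0,1]^p$ be finite with $\mathcal E_\lambda(D)\ge e^{400}$. There is a coordinatewise nondecreasing $F:\mathbb N_0^p\to[0,1]$ such that $\mathbb EF(\xi)\le0.01$ when $\xi_j\sim{\rm Poi}(\lambda_j)$, and $\mathbb EF(\xi)\ge0.99$ when $\xi_j\sim{\rm Poi}(\lambda_j(1+5\delta_j))$ for any $\delta\in D$.*

*Proof.* If $D$ is empty, take $F=0$. Otherwise, the power vectors of the nondecreasing tests of level $0.01$ form a bounded convex subset of $\mathbb R^D$. By the minimax theorem, it suffices to find, for each prior $\pi$, such a test with average power at least $0.994$.

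Write $\langle\delta,\delta'\rangle=\sum_j\lambda_j\delta_j\delta'_j$, and let
$$\Lambda(\xi)=\sum_{\delta\in D}\pi(\delta)\prod_je^{-\lambda_j\delta_j}(1+\delta_j)^{\xi_j}.$$
The test $\mathbf 1\{\Lambda\ge e^{100}\}$ is nondecreasing and has level at most $e^{-100}$.

Draw $\delta\sim\pi$. Given $\delta$, independently draw $\xi_j\sim{\rm Poi}(\lambda_j(1+\delta_j))$ and $\xi'_j\sim{\rm Poi}(4\lambda_j\delta_j)$. The average power is $\mathbb P\{\Lambda(\xi+\xi')\ge e^{100}\}$. Since $\Lambda$ is the likelihood ratio of $\xi$, we have $\mathbb P\{\Lambda(\xi)<e^{-100}\}\le e^{-100}$.

Let $\pi_\xi$ be the posterior of $\delta$ given $\xi$, and set
$$S=\{\delta\in D:\ \mathbb E_{\delta'\sim\pi_\xi}e^{\langle\delta,\delta'\rangle}<e^{200}\}.$$
If $\pi_\xi(S)>0$, using $\pi_\xi(\cdot\mid S)$ in the definition of the energy gives $e^{400}\le e^{200}/\pi_\xi(S)$. Hence $\mathbb P(\delta\in S)\le e^{-200}$.

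Condition on $(\xi,\delta)$ with $\delta\notin S$. Let $\tilde\pi(\delta')\propto\pi_\xi(\delta')e^{\langle\delta,\delta'\rangle}$, and let $\bar\delta$ be its mean. Then
$$t:=\langle\delta,\bar\delta\rangle\ge200+{\rm KL}(\tilde\pi\|\pi_\xi).$$
By Jensen's inequality and the bound $\log(1+y)\ge y/2$ on $[0,1]$,
$$\log\frac{\Lambda(\xi+\xi')}{\Lambda(\xi)}=\log\mathbb E_{\delta'\sim\pi_\xi}\prod_j(1+\delta'_j)^{\xi'_j}\ge\frac12\sum_j\xi'_j\bar\delta_j-{\rm KL}(\tilde\pi\|\pi_\xi).$$
The sum $\sum_j\xi_j'\bar\delta_j$ has mean $4t$ and variance at most $4t$. It is therefore at least $2t$ with probability at least $1-1/200$, and then the right side is at least $200$. The average power is thus at least $1-1/200-2e^{-100}>0.994$. □

*Proof of Theorem 2(b).* Let $n_0=\lceil2C_1\nu L\rceil$ for a large constant $C_1$, so that $(\mathbb EY_j)^2\ge C_1Lx_j$. Put $t_0=\sqrt{2\log(1600p)}$. With probability at least $0.99$, any $8p$ standard normal variables all lie in $[-t_0,t_0]$. We construct two tests and take their maximum.

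**A test for (i).** Put $u'_j=u_j\vee p^{-1}$ and draw independent uniform variables $U_j$ on $(0,1)$. Let $g_j$ be the least member of $\{1,2,4,\dots,2^L\}$ that is at least $U_j/u'_j$. For each $g$, divide the edges with $g_j=g$ into groups of size $g$, with at most one smaller group.

Since $\mathbb E(1/g_j)\le u_j'(1+\log p)$, there are at most $C(m+L)$ groups with probability at least $0.99$. If there are more, this test uses no rows and accepts. For the version supported at single nodes, assign each edge to one endpoint and form the groups separately at each node. This adds at most $N(L+1)$ groups.

For each group, create seven rows with independent uniform signs. Let $V$ be the vector of normalized sums, and put $\phi_1=\min\{1,(\|V\|_\infty-t_0)_+\}$. The level is at most $0.01$.

Under (i), with probability at least $1-e^{-5}$, some $j$ has $x_j>1$ and $U_j\le u'_jx_j$. For this $j$, we have $g_j\le2x_j$. By symmetry, with probability at least $1-2^{-7}$, one of the seven signed sums of $\theta$ over its group has absolute value at least $|\theta_j|$. The corresponding entry of $V$ has squared mean at least $C_1L/2\ge(2t_0+1)^2$. The power is therefore at least $0.96$.

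**A test for (ii).** To *mark* a variable $V\sim N(y,1)$ means to record a success with probability $1-e^{-V^2/2}$. The overall success probability is $1-e^{-y^2/4}/\sqrt2$. It equals $\pi_0=1-1/\sqrt2$ at $y=0$, and
$$1-e^{-y^2/4}/\sqrt2\ge\pi_0(1+\delta/2)\qquad\text{for }0\le\delta\le y^2\wedge1.\tag{6}$$

Draw $(w,D)$, and then independent $\ell_j\sim{\rm Poi}(100w_j/\pi_0)$. With probability at least $0.98$, we have $\sum_j\ell_j\le Cm$ and $\max_j\ell_j\le J:=\lceil CL\rceil$. Otherwise this test uses no rows and accepts. Take $C_1$ large enough that $C_1L\ge J$.

Keep each edge with $\ell_j\ge1$ as a row of its own. Using auxiliary standard normal variables $Z_{j1},\dots,Z_{jJ}$ with average $\bar Z_j$, form
$$V_{ji}=Y_j/\sqrt J+Z_{ji}-\bar Z_j,\qquad i\le J.$$
These are independent normal variables with unit variance and squared mean at least $x_j$. Mark the first $\ell_j$ of them, and let $\xi_j$ count the successes.

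Given $(w,D)$, and outside the excluded event, these counts coincide with independent Poisson variables. Their means are $100w_j$ when $\theta=0$. By (6), their means are at least $100w_j(1+\delta_j/2)$ when $\delta$ is as in (ii).

Apply Lemma 6 to $\lambda=100w$ and $D/10$, which has the same energy. Let $\phi_2$ be $F(\xi)$ averaged over the auxiliary variables and the marks. Its level is at most $0.01$. By monotonicity, its power under (ii) is at least $0.96$. The marking probability is $1$-Lipschitz, so $\phi_2$ has Lipschitz constant at most $\sum_j\ell_j\le Cp^2$. The two tests together have at most $8p$ rows. □

**Lemma 7.** *Given a signed-degree test for $\Theta$ with $r\geq1$ rows and window $n_0$, Algorithm 1 can be implemented in $Cbr\log(pn_0)$ bits so that it $(T,\alpha)$-detects $\Theta$ with delay $2bn_0$.*

*Proof.* Consider one vote, and write $V=\bar RY$. Let $Q$ be a large constant multiple of $t_0$, and draw $\vartheta$ uniformly from $[1/(2Q),1/Q]$. Accumulate $\vartheta V$ modulo $1$, rounding each of the $2n_0$ updates to $C\log(pn_0)$ binary digits.

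This yields $\hat V\in[-1/(2\vartheta),1/(2\vartheta))^r$ with $\hat V\equiv V+e$ modulo $1/\vartheta$. The error satisfies $\|e\|_\infty\le1$ and changes $\phi$ by at most $0.01$. Vote for a change if $\|\hat V\|_\infty>t_0+1$, and otherwise do so with probability $\phi(\hat V)$.

Condition on $(R,\phi)$. With probability at least $0.99$, we have $\|V-\mathbb EV\|_\infty\le t_0$. On this event there are two cases.

- If $\|\mathbb EV\|_\infty\le Q/4$, then $\hat V=V+e$. When $\theta=0$, the extra threshold is not crossed.
- Otherwise some $|V_i|\ge Q/8$. Given $V$, the number $\vartheta V_i$ is uniform on an interval of length at least $1/16$. So $|\hat V_i|\le t_0+1$ has probability at most $C(t_0+2)/Q\le0.1$.

Thus a vote errs with probability at most $1/4$ when there is no change, and also when the change lies between its two windows. The $b$ votes of one comparison are independent, so their majority errs with probability at most $e^{-b/8}\le\alpha/T$. A union bound controls false alarms.

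Finally, take the last epoch that ends by time $\tau$. The epoch two places later lies wholly after the change and ends by time $\tau+2bn_0$. At any time, the algorithm holds at most $3b$ accumulated vectors and one vote counter. □

*Proof of Theorem 1.* Apply Theorem 2(a), Theorem 2(b) and Lemma 7 in turn. □

### 5.3 Node-initiated changes

*Proof of Theorem 3.* Write $\Gamma=\Gamma(m)$. Note that $\Gamma\le\rho$, and that $\Gamma\ge1$ when $\rho\ge1$.

**Lower bound.** Theorem 2(a) supplies a $(Km,\nu)$-certificate with $\nu\le CnL$ and a universal $K\ge1$. Put $x=\nu c^2$. It suffices to derive a contradiction from $x\Gamma\le1/(8K)$. Consider $\theta=c\mathbf 1_{I\times J}$, with $I$ and $J$ independent and uniformly random.

Suppose first that $x>1$. Then $\Gamma=\rho<1$. Condition (ii) would put $0$ in $D$ and force $\mathcal E_w(D)=1$. So (i) holds for every $(I,J)$, and averaging gives $5\le K\rho x$, a contradiction.

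Suppose now that $x\le1$, so that (ii) holds for every $(I,J)$. For some value of $(w,D)$, at least $99\%$ of the pairs $(I,J)$ admit a $\delta\in D$ with $\delta\le x\mathbf 1_{I\times J}$. By Markov's inequality, at least half of all pairs have this property and also satisfy $w(I\times J)\le4K\rho$. The uniform prior on these pairs gives
$$\mathcal E_w(D)\le2\max_{(I,J)}\ \mathbb E\exp\big\{x^2w\big((I\cap I')\times(J\cap J')\big)\big\}.\tag{7}$$
The maximum is over the selected pairs, and $(I',J')$ is uniform over all pairs. We show that the expectation is at most $e$, which contradicts $\mathcal E_w(D)\ge e^{400}$.

If $\rho\le1$, the exponent is at most $4K\rho x\le1$. So let $\rho>1$. Put $\gamma=8Kx^2$, so that $\gamma\Gamma^2\le1/4$. The matrix $A=2x^2w$, restricted to $I\times J$, has entries at most $\gamma$ and total at most $\gamma\rho$.

Since $\mathbb P(S\subseteq I')\le(k/N)^{|S|}$ for every $S$, expanding the product $\prod_{i\in I'}\{1+(e^{t_i}-1)\}$ gives
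$$\mathbb E\exp\Big(\sum_{i\in I'}t_i\Big)\le\exp\Big(\frac{2k}N\sum_it_i\Big)\qquad\text{for }t_i\in[0,1].\tag{8}$$
The same bound holds for $J'$, with $d$ in place of $k$. Write $A=A_1+A_2$, where $A_1$ keeps the rows with sum at most $1$.

For $A_1$, apply (8) first to $I'$ and then to $J'$. The second application is valid because its coefficients are at most $2(k/N)\gamma(k\wedge\rho)\le2\gamma\Gamma^2\le1$. We obtain
$$\mathbb Ee^{A_1(I'\times J')}\le\exp(4\gamma\rho kd/N^2)\le e.$$

The matrix $A_2$ has at most $k\wedge\gamma\rho$ nonzero rows. Its column sums are therefore at most $\gamma k\wedge\gamma^2\rho$, which is at most $1$ because $\gamma(k\wedge\sqrt\rho)\le1$. Apply (8) first to $J'$ and then to $I'$, where the coefficients are at most $2(d/N)\gamma(d\wedge\rho)\le1$. This gives $\mathbb Ee^{A_2(I'\times J')}\le e$.

By Cauchy–Schwarz, the expectation in (7) is at most $e$, as required.

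**Upper bound.** Let $C_2$ be a large constant. If $\Gamma^2\le C_2L$, take $u_j=m/(Lp)$, $w=0$, $D=\emptyset$ and $\nu c^2=\max(2,5L/\rho)\le CL/\Gamma$. Then (i) holds, and Theorem 2(b) applies.

Otherwise put $\delta=\sqrt{C_2L}/\Gamma<1$ and $n_0=\lceil2\delta/c^2\rceil$. Choose positive integers $f\le k$ and $g\le d$ with $fg\le\rho$. Sample $N\wedge\lceil CfN/k\rceil$ rows and $N\wedge\lceil CgN/d\rceil$ columns of the adjacency matrix. The resulting grid has at most $Cm$ edges. By Chebyshev's inequality, it contains an $f\times g$ block of changed edges with probability at least $0.98$.

Mark each $Y_{ij}$ in the grid as in (6). For a family $\mathcal F$ of subsets of the grid, reject if some $F\in\mathcal F$ has more than
$$\pi_0|F|+\sqrt{|F|\log(100|\mathcal F|)}$$
successes. The rejection probability is $p$-Lipschitz in $Y$. By Hoeffding's inequality, the level is at most $0.01$. By (6) and $\pi_0/2>1/7$, the power given the grid is at least $0.99$ if some $F\in\mathcal F$ satisfies
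$$\delta^2Q_F\ge196,\qquad\text{where }Q_F=\frac{|F\cap(I\times J)|^2}{|F|\log(100|\mathcal F|)}.$$
When the grid contains the changed block, the following choices give the stated bounds.

| Choice of $f,g$ | Family $\mathcal F$ | Lower bound on $\max_FQ_F$ |
|---|---|---|
| $f=g=\lfloor k\wedge\sqrt\rho\rfloor$ | all $f\times f$ subgrids | $(k\wedge\sqrt\rho)/(CL)$ |
| $f=1$, $g=\lfloor d\wedge\rho\rfloor$ | the rows of the grid | $d(d\wedge\rho)/(CNL)$ |
| $g=\lfloor d\wedge\rho\rfloor$, $f=\lfloor k\wedge(\rho/g)\rfloor$ | the whole grid | $kd\rho/(CN^2)$ |

In the last line, $fg\ge\rho/2$ because $\rho\le kd$. One of the three choices gives $Q_F\ge\Gamma^2/(CL)$, which suffices when $C_2$ is large. □
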